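# Feature-Specific Protection for Every Locally Private Protocol under Unknown Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian coordinate differential privacy (BCDP) asks an $\varepsilon$-locally private protocol to protect a few sensitive features at a stricter level $\delta$, even against inference through correlated features. The generic solution runs the whole protocol at level $\delta$, which multiplies the number of users by $(\varepsilon/\delta)^2$. We give a black-box alternative that allows arbitrary, unknown correlations. Every sequentially interactive $\varepsilon$-LDP protocol with $N$ users can be simulated under BCDP with $\tilde O(N)$ users, once $N$ exceeds roughly $\varepsilon^2\log|\mathcal X|/\delta^4$. The simulated protocol sees a population whose sensitive features are reweighted by at most $1/(\delta\sqrt N)$. Conversely, no BCDP protocol with $N$ users can detect a slightly smaller reweighting of this kind. This characterizes the BCDP sample complexity of every statistical task, up to an additive term whose exponents we show are optimal. Our bounds hide logarithms and a polynomial in the number and rarity of the sensitive categories.

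## 1 Introduction

Under local differential privacy (LDP), each user randomizes a record before sending it, and one parameter $\varepsilon$ covers the entire record. Users often care much more about some fields, such as a diagnosis, than about others. Adding extra noise to those fields is not enough, because the remaining fields may predict them.

Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan (2024) introduced BCDP to state this requirement correctly. In addition to $\varepsilon$-LDP, the posterior odds on a sensitive coordinate may move by a factor of at most $e^{\delta}$. They gave algorithms for mean estimation and least squares under a known total-variation bound $q$ on the dependence between coordinates. Their gain over plain $\delta$-LDP shrinks once $q$ exceeds about $\delta/\varepsilon$, and it disappears as $q\to1$. They also explain why gradient perturbation does not fit their framework: a gradient mixes all the features.

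This leaves the basic question open. *What does feature-specific protection cost for a general task, when the correlations may be strong and nobody knows them?*

**Our contributions:** We answer this question for sequentially interactive protocols.

1. **A compiler (Theorem 1).** Any $\varepsilon$-LDP protocol can be turned into a BCDP protocol that reproduces its transcript on a slightly *tilted* population. A tilt changes the frequencies of the sensitive values and preserves the law of everything else given those values. No correlation bound or public data is used.
2. **A characterization (Theorem 2).** Up to the hidden factors and an additive term, solving a task under BCDP takes as many users as solving it under $\varepsilon$-LDP in a way that tolerates tilts.
3. **A matching lower bound (Theorem 3).** The additive term is $\varepsilon^{-2}(\varepsilon/\delta)^{4+o(1)}D$, where $D$ bounds the relative entropy of the prior, and $D=\log|\mathcal X|$ suffices on a finite domain. Neither the exponent $4$ nor the linear dependence on $D$ can be improved.

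As a consequence, gradient methods work under BCDP for general convex and non-convex losses. In well-specified regression, $\delta$ drops out of the leading term entirely.

**Cancelling the correlation:** Suppose one bit $x_1$ is sensitive and the server wants the mean of $\varphi(x)$. A randomized response about $\varphi$ leaks about $x_1$ through a single number, $c=\mathbb E[\varphi\mid x_1=1]-\mathbb E[\varphi\mid x_1=0]$. A response about $\varphi-cx_1$ leaks nothing about $x_1$. The server can therefore ask about $\varphi-cx_1$ at level $\varepsilon$, and add back $c$ times an estimate of $\mathbb Ex_1$ obtained once at level $\delta$. The error in that estimate acts on all queries consistently, as a tilt.

The obstacle is that $c$ is unknown. Learning it safely takes on the order of $1/\delta^2$ users per query, and an interactive protocol may put a different query to every user. We overcome this by compressing the protocol into few distinct queries. Their number is governed by the information that the transcript carries about the population.

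**Related work:** BCDP is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014). After Aliakbarpour et al., the closest work is that of Lopuhaä-Zwakenberg and Goseling (2021). They show that a fixed channel protecting an attribute at level $\delta$ under all priors is $2\delta$-LDP. They then use public data to build a confidence set for the whole prior. Our protocol instead learns what it needs from private messages, and it never estimates the whole prior.

Wang, Zhang and Cummings (2026) use feature correlations in private risk minimization, and Jayawardana et al. (2026) quantify the leakage that correlation causes in LDP mechanisms. Per-attribute and label privacy (Ghazi et al., 2022; Chua et al., 2026) do not bound inference through correlation. We know of no earlier reduction for general tasks that avoids the factor $(\varepsilon/\delta)^2$.

Several of our tools are borrowed. Simulating a local channel by rejection sampling is due to Kasiviswanathan et al. (2011), and its one-bit form to Bassily and Smith (2015). Sampling a protocol in chunks of bounded divergence comes from interactive compression (Barak et al., 2010; Braverman and Mao, 2015) and also appears in speculative sampling (Anari et al., 2025). We also use:

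- the unbiased estimator of an exponential of Bhanot and Kennedy (1985);
- the forecaster of Helmbold et al. (1998);
- a determinant argument in the style of Awerbuch and Kleinberg (2004);
- successive private refinement, as in Biswas et al. (2020).

Tilts resemble survey calibration weights (Deville and Särndal, 1992). Our converse is a two-point argument, as in Rohde and Steinberger (2020).

**Organization:** Section 2 gives the model, Section 3 the main results, and Section 4 the applications. The appendices contain the proofs.

## 2 Problem Formulation

Records lie in a standard Borel space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. Users hold independent records drawn from one unknown prior $\pi$. We write $\pi\varphi=\int\varphi\,d\pi$.

The first $k$ coordinates are sensitive and take finitely many values, $K=\sum_{i\le k}|\mathcal X_i|$ in total. Their privacy levels satisfy $0<\delta_i\le\varepsilon\le1$. We set $\delta_i=\varepsilon$ for $i>k$, and $\delta=\min_i\delta_i$.

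**Assumption 1.** For a known $p>0$, we have $\pi\{x_i=z\}\ge p$ for all $i\le k$ and $z\in\mathcal X_i$.

The assumption concerns only one-dimensional marginals. The coordinates may be deterministic functions of one another.

**Local protocols:** The server publishes a random seed $Y_0$. Then user $t=1,\dots,n$ sends $Y_t\sim q(\cdot\mid x^{(t)},Y_{<t})$. The output is a function of the transcript. We write $q(\cdot\mid\nu,h)=\int q(\cdot\mid x,h)\,d\nu(x)$, and $P_\nu$ for the law of the transcript when records are drawn from $\nu$. The protocol is *$\varepsilon$-LDP* if $q(\cdot\mid x,h)\le e^\varepsilon q(\cdot\mid x',h)$ for all records $x,x'$ and histories $h$.

**Definition 1 (BCDP; Aliakbarpour et al., 2024).** A channel $M$ is *$\boldsymbol\delta$-BCDP under $\pi$* if
$$P\{M(x)\in R\mid x_i\in S\}\le e^{\delta_i}P\{M(x)\in R\mid x_i\in S'\}$$
for all $i$, all measurable $R$, and all $S,S'$ of positive prior probability.

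**Definition 2.** A protocol is *$(\boldsymbol\delta,\beta)$-BCDP under $\pi$* if, with probability at least $1-\beta$, all $n$ channels $q(\cdot\mid\cdot,Y_{<t})$ that it uses are $\boldsymbol\delta$-BCDP under $\pi$.

The record $x^{(t)}$ is independent of earlier messages and affects later ones only through $Y_t$. On the event in Definition 2, the *entire transcript* therefore moves the odds on coordinate $i$ of any user by a factor of at most $e^{\delta_i}$.

**Definition 3 (Tilt).** A probability measure $\nu$ is a *$\rho$-tilt* of $\pi$ if
$$\frac{d\nu}{d\pi}=1+v_0(x_1,\dots,x_k)+\sum_{i\le k}v_i(x_i),\qquad \varepsilon\|v_0\|_\infty+\sum_{i\le k}\delta_i\|v_i\|_\infty\le\rho .$$

A tilt satisfies $|d\nu/d\pi-1|\le\rho/\delta$ and preserves the conditional law of $x$ given $x_1,\dots,x_k$. More sensitive features may be reweighted more.

**Forecasters:** A *forecaster* maps each history $h$ to a distribution $\hat\pi_h$ on $\mathcal X$. Let $Q$ be the law of the transcript when the record of user $t$ is drawn from $\hat\pi_{Y_{<t}}$. The divergence $\mathrm{KL}(P_\nu\|Q)$ measures how much the transcript teaches the forecaster about $\nu$.

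**Notation:** The symbol $\tilde O$ hides a fixed polynomial in $K$, $1/p$, the inverse $1/\gamma$ of the error probability, and the logarithms of all other parameters. In particular, $\beta$ enters only through $\log(1/\beta)$. We set
$$\Gamma=\min_{\ell\in\{1,2,\dots\}}(3K)^\ell(\varepsilon/\delta)^{2/\ell}\le 3K\exp\sqrt{8\log(3K)\log(\varepsilon/\delta)} .$$
For fixed $K$, we have $\Gamma=(\varepsilon/\delta)^{o(1)}$ as $\varepsilon/\delta\to\infty$.

## 3 The Cost of BCDP

### 3.1 Every LDP protocol can be made BCDP

**Theorem 1.** *Let $\mathcal A$ be an $\varepsilon$-LDP protocol with $N$ users. Fix a forecaster, $H\ge1$, $\rho>0$ and $\beta,\gamma\in(0,1/2)$. There is an $\varepsilon$-LDP protocol $\mathcal B$ with*
$$n=\tilde O\Big(N+\frac1{\rho^2}+\frac{\Gamma H}{\delta^2}+\frac{\Gamma\varepsilon^2}{\delta^4}\Big)$$
*users, each sending one bit, such that the following hold for every $\pi$ satisfying Assumption 1.*

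1. *$\mathcal B$ is $(\boldsymbol\delta,\beta)$-BCDP under $\pi$.*
2. *Suppose the transcript laws of $\mathcal A$ satisfy $\mathrm{KL}(P_\nu\|Q)\le H$ for every $\rho$-tilt $\nu$ of $\pi$. Then the law of the output of $\mathcal B$ is within total variation $\gamma$ of a mixture of these laws $P_\nu$.*

Privacy does not depend on the quality of the forecaster. For accuracy, a suitable forecaster is always available.

**Proposition 1.** *Fix a distribution $\pi_{\rm ref}$ and $D\ge1$. Every $\varepsilon$-LDP protocol with $N$ users has a forecaster such that $\mathrm{KL}(P_\nu\|Q)\le5\varepsilon\sqrt{ND}$ whenever $\nu$ is a $(\delta/2)$-tilt of a prior $\pi$ with $\mathrm{KL}(\pi\|\pi_{\rm ref})\le D$.*

On a finite domain, the uniform reference gives $\mathrm{KL}(\pi\|\pi_{\rm ref})\le\log|\mathcal X|$ for every $\pi$. By the AM–GM inequality, for $\rho\le\delta/2$ the bound of Theorem 1 becomes
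$$n=\tilde O\big(N+\rho^{-2}+n_0\big),\qquad n_0:=\Gamma^2D\varepsilon^2/\delta^4 .\tag{1}$$

The compiler has two parts, joined by the following interface. A *$\tau$-oracle for $\nu$* answers a query $\varphi:\mathcal X\to[-1,1]$ with a fresh random variable $Z$. The law of $Z$ depends only on $\varphi$, and $\mathbb EZ=\nu\varphi$ and $|Z-\nu\varphi|\le\tau$.

**Proposition 2 (A private oracle).** *Let $0<\tau\le\delta/\varepsilon$, $\rho>0$ and $\beta\in(0,1/2)$. There is an $\varepsilon$-LDP protocol that answers $n_q$ adaptive queries using*
$$\tilde O\Big(\frac1{\rho^2}+\frac1{\delta^2\tau^2}+n_q\Big(\frac1{\varepsilon^2\tau^2}+\frac\Gamma{\delta^2}\Big)\Big)$$
*one-bit users. It is $(\boldsymbol\delta,\beta)$-BCDP under every $\pi$ satisfying Assumption 1. Except with probability $\beta$, its answers can be coupled to equal those of a $\tau$-oracle for a $\rho$-tilt of $\pi$. The tilt and the oracle are drawn before the first query.*

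**Proposition 3 (Compression).** *There are universal constants $C_0,c_1>0$, with $c_1\le1$, for which the following holds. Let $\mathcal A$, the forecaster, $H$ and $\gamma$ be as in Theorem 1. Let $w$ be a power of two, and set*
$$L=\lceil C_0\log(2Nw/\gamma)\rceil,\qquad \tau=\frac{c_1}{\varepsilon\sqrt w\,L^{3/2}} .$$
*There is an algorithm that always makes $O(L^5(N/w+H)/\gamma)$ queries. Given a $\tau$-oracle for any $\nu$ with $\mathrm{KL}(P_\nu\|Q)\le H$, its output law is within total variation $\gamma$ of $P_\nu$.*

The proofs are in Appendix A. The compression algorithm lets the forecaster draft $w$ steps of the protocol without contacting any user. It cuts the draft where the forecaster becomes inaccurate. It then accepts the remaining part with probability proportional to its likelihood ratio, which it estimates from one complex-valued combination of the drafted queries. Taking $w\approx\Gamma/\delta^2$ spreads the cost of making a query safe over $w$ steps.

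We note three limitations. *First,* the compiler improves on $\delta$-LDP only when $(\varepsilon/\delta)^2$ exceeds the hidden factors, so it is meant for a small number of sensitive features. *Second,* it needs interaction, a common prior and $\beta>0$. The mechanism of Aliakbarpour et al. needs none of these, and it allows continuous sensitive features. *Third,* we bound the number of users but not the running time.

### 3.2 BCDP is equivalent to tilt-robust LDP

A *task* consists of a class $\mathcal M$ of priors and a set of correct answers for each $\pi\in\mathcal M$. This covers estimation, testing, learning and optimization. We compare two complexities.

- $n_{\rm BCDP}(\gamma)$ is the least $n\ge1$ for which some $n$-user $\varepsilon$-LDP protocol is, under every $\pi\in\mathcal M$, both $(\boldsymbol\delta,\beta)$-BCDP and correct with probability at least $1-\gamma$.
- $n_{\rm rob}(\gamma)$ is the infimum of $N+\rho^{-2}$ over pairs $(N,\rho)$ with the following property. Some $N$-user $\varepsilon$-LDP protocol, run on any $\rho$-tilt of any $\pi\in\mathcal M$, gives an answer correct for $\pi$ with probability at least $1-\gamma$.

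The second quantity involves no Bayesian privacy constraint.

**Theorem 2.** *Consider any task whose priors satisfy Assumption 1 and $\mathrm{KL}(\pi\|\pi_{\rm ref})\le D$, where $D\ge1$. For $0<\beta\le\gamma<1/3$,*
$$n_{\rm BCDP}(\gamma)\ge\frac{\gamma^2}3\,n_{\rm rob}(3\gamma),\qquad n_{\rm BCDP}(2\gamma)\le\tilde O\big(n_{\rm rob}(\gamma)+n_0\big).$$

The proof is in Appendix B.1. The lower bound uses privacy only under the priors in $\mathcal M$, while the upper bound provides it under every prior satisfying Assumption 1. Relying on a correlation bound for privacy can therefore save at most the hidden factors and $n_0$.

### 3.3 Is the additive term necessary?

Let $k=1$, $m\ge4$, $\lambda\in(0,1]$ and $\mathcal X=\{0,1\}\times\{\pm1\}^m$. For $\sigma\in\{\pm1\}^m$, define $\pi_\sigma$ as follows. The bit $x_1$ is fair. Given $x_1$, the other coordinates are independent, with mean vector $x_1\lambda\sigma$. The task is to output $\sigma$.

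**Theorem 3.** *These priors have relative entropy at most $m\lambda^2$ from the uniform distribution. For $\beta\le\delta^2$,*
$$n_{\rm rob}(0.01)=O\Big(\frac{m\log m}{\varepsilon^2\lambda^2}+\frac1{\delta^2}\Big),\qquad n_{\rm BCDP}(1/2)\ge\frac m{12\delta^2}.$$

The proof is in Appendix B.2. To interpret the result, fix a small $c>0$ and take $\lambda=(\delta/\varepsilon)^{1-c}$ and $m=\lfloor D/\lambda^2\rfloor$. For large $\varepsilon/\delta$,
$$n_{\rm rob}=\tilde O\big(D\varepsilon^{-2}(\varepsilon/\delta)^{4-4c}\big),\qquad n_{\rm BCDP}=\Omega\big(D\varepsilon^{-2}(\varepsilon/\delta)^{4-2c}\big).$$
The additive term in Theorem 2 must cover this gap. Since $n_0=\Gamma^2D\varepsilon^{-2}(\varepsilon/\delta)^4$ and $c$ is arbitrary, the exponents of $D$ and $\varepsilon/\delta$ in $n_0$ are optimal.

## 4 Private Optimization and Regression

In this section $\pi$ satisfies Assumption 1 and $\mathrm{KL}(\pi\|\pi_{\rm ref})\le D$. All protocols that we construct are $\varepsilon$-LDP and $(\boldsymbol\delta,\beta)$-BCDP. The proofs are in Appendix C.

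**Corollary 1.** *Let $F_\pi(\theta)=\pi f(\theta,\cdot)$ for $\theta\in\mathbb R^m$, and let $\alpha\in(0,1)$.*

1. *Suppose each $f(\cdot,x)$ is convex and $1$-Lipschitz on a closed convex subset of the unit ball. Then excess risk $\alpha$ is attained with probability $0.9$ using*
$$\tilde O\Big(\frac m{\varepsilon^2\alpha^2}+\frac1{\delta^2\alpha^2}+n_0\Big)\text{ users.}$$
2. *Suppose each $f(\cdot,x):\mathbb R^m\to[0,1]$ is $1$-Lipschitz and has a $1$-Lipschitz gradient. Then $\|\nabla F_\pi(\hat\theta)\|_2\le\alpha$ is attained with probability $0.9$ using*
$$\tilde O\Big(\frac m{\varepsilon^2\alpha^4}+\frac1{\delta^2\alpha^2}+n_0\Big)\text{ users.}$$

The strict level $\delta$ does not multiply the dimension $m$. By comparison, running gradient descent at level $\delta$ gives the bounds $m/(\delta^2\alpha^2)$ and $m/(\delta^2\alpha^4)$.

**Corollary 2.** *Suppose each record consists of covariates and a label, and the sensitive coordinates are covariates. Suppose an $N$-user $\varepsilon$-LDP learner, on every $(\delta/2)$-tilt of $\pi$, has excess risk at most $\alpha$ over the Bayes predictor with probability $0.95$. Then excess risk $2\alpha$ under $\pi$ is attained with probability $0.9$ using $\tilde O(N+n_0)$ users.*

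This applies to well-specified regression and realizable classification, for any learner whose guarantee holds for all covariate distributions. With $K,p,D,\varepsilon$ fixed, the sensitive covariates can then be protected at level $\delta=N^{-1/4+o(1)}$ with only polylogarithmic overhead.

## A Proofs for Section 3.1

Throughout, $C$ denotes a sufficiently large universal constant. Given a protocol and a forecaster, associate with each history $h$ and message $y$ the function
$$g(x)=\frac{dq(\cdot\mid x,h)}{dq(\cdot\mid\hat\pi_h,h)}(y)-1.\tag{2}$$
By LDP, we can choose a jointly measurable version with $1+g\in[e^{-\varepsilon},e^\varepsilon]$, so $|g|\le2\varepsilon$. As a function of $y$, the quantity $1+\nu g$ is the density of $q(\cdot\mid\nu,h)$ with respect to $q(\cdot\mid\hat\pi_h,h)$.

### A.1 Proof of Proposition 1

Let $g_t$ be the function (2) for the $t$-th message. Define the forecaster recursively by
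$$d\hat\pi_t\propto\exp\Big(\eta\sum_{j<t}g_j\Big)\,d\pi_{\rm ref}.$$
Since $\hat\pi_tg_t=0$ almost surely, Hoeffding's lemma gives
$$\pi_{\rm ref}\,e^{\eta\sum_tg_t}=\prod_t\hat\pi_te^{\eta g_t}\le e^{2N\eta^2\varepsilon^2}.$$
By the Donsker–Varadhan inequality,
$$\log\frac{dP_\nu}{dQ}=\sum_t\log(1+\nu g_t)\le\sum_t\nu g_t\le\frac{\mathrm{KL}(\nu\|\pi_{\rm ref})}\eta+2N\eta\varepsilon^2 .$$
We have $d\nu/d\pi\le3/2$ and $\pi\log_+(d\pi/d\pi_{\rm ref})\le D+1/e$. Hence
$$\mathrm{KL}(\nu\|\pi_{\rm ref})\le\log\tfrac32+\tfrac32(D+1/e)\le3D.$$
Taking $\eta^2=3D/(2N\varepsilon^2)$ gives the bound $\varepsilon\sqrt{24ND}$. ∎

### A.2 Proof of Proposition 2

Index the $K$ sensitive categories by $a=(i,z)$. Put $1_a=1\{x_i=z\}$, $s_a=1_a/\delta_i$ and $\bar s=\pi s\in\mathbb R^K$. For bounded $\psi$, define
$$b(\psi)=\pi\big(\psi\,(s-\bar s)\big),\qquad\|\psi\|_*=\max\{\|\psi\|_\infty/\varepsilon,\ \|b(\psi)\|_2\}.$$
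We always have $\|\psi\|_*\le\sqrt K\|\psi\|_\infty/\delta$.

**Step 1: The only interaction with users.** The routine $\mathsf{Mean}(\psi,r,\eta)$ takes $\lceil C(r/(p\eta))^2\log(1/\alpha_0)\rceil$ fresh users, where $\alpha_0$ is fixed below. Each user sends a random sign whose mean $u(x)$ is $p\psi(x)/(3r)$, clipped to $[-\varepsilon/3,\varepsilon/3]$. The routine returns $3r/p$ times the average sign. It is always $\varepsilon$-LDP.

Call an invocation *legal* if $\|\psi\|_*\le r$. In a legal call no clipping occurs, and for $a=(i,z)$,
$$|\pi(u\mid x_i=z)-\pi u|=\frac{\delta_i|b_a(u)|}{\pi1_a}\le\frac{\delta_i}3 .$$
The probability of the sign $\pm1$ given $x_i\in S$ is $(1\pm\pi(u\mid x_i\in S))/2$. For either sign, the ratio of two such probabilities is at most $1+(2\delta_i/3)/(2/3)\le e^{\delta_i}$. Coordinates $i>k$ are covered by LDP. So a legal call uses only $\boldsymbol\delta$-BCDP channels.

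The output $Z$ of a legal call has mean $\mu=\pi\psi$. Integrating Hoeffding's inequality gives
$$\mathbb E\big[|Z-\mu|\,1\{|Z-\mu|>\eta\}\big]\le\alpha_0\eta/2.$$
Replace $Z$ by $\mu$ when $|Z-\mu|>\eta$. This happens with probability at most $\alpha_0/2$ and creates a bias $\epsilon'$ with $|\epsilon'|\le\alpha_0\eta/2$. Then, with probability $|\epsilon'|/(\eta+|\epsilon'|)$, replace the result by $\mu-\eta\,\mathrm{sign}(\epsilon')$. The resulting *ideal* output has mean exactly $\mu$, lies within $\eta$ of $\mu$, and differs from $Z$ with probability at most $\alpha_0$.

From now on we analyze the run in which every legal call has its ideal output. We will show that all calls in this run are legal. The number of calls has a deterministic bound that does not depend on $\alpha_0$, and we take $\alpha_0$ to be $\beta$ divided by that bound. The real and ideal runs then agree except with probability $\beta$, which gives both the privacy claim and the coupling.

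We also need to estimate covariances. Let $\mathsf E$ be a routine that estimates $\pi\varphi$ to within $\eta\le2$ whenever $|\varphi|\le1$. With $2K+1$ independent calls, form
$$c_a=\big(\mathsf E(\varphi1_a)-\mathsf E(\varphi)\,\mathsf E(1_a)\big)/\delta_i,\qquad\text{so that}\qquad\|c-b(\varphi)\|_\infty\le5\eta/\delta.\tag{3}$$
If $\mathsf E$ is unbiased for a probability measure $\nu$, then $\mathbb Ec=\mathrm{Cov}_\nu(\varphi,s)$.

**Step 2: Control variates.** The sensitive features may be nearly collinear, so subtracting a linear function of $s$ from a query could greatly enlarge its range. We build bounded substitutes for $s$.

**Lemma 1.** *Using legal calls with $\tilde O(\varepsilon^2/\delta^4)$ users, the server can find $W:\mathcal X\to\mathbb R^K$ with the following property. For a known $\kappa=\tilde O(1)$, all $|\varphi|\le1$ and all $c\in\mathbb R^K$,*
$$\|\varphi-c\cdot W\|_*\le\kappa\big(1/\varepsilon+\|c-b(\varphi)\|_2\big).\tag{4}$$

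*Proof.* Calls with $r=\sqrt K/\delta$ are legal for all functions bounded by $1$. With $\tilde O(\varepsilon^2/\delta^4)$ users, such calls give $\hat s$ with $\|\hat s-\bar s\|_2\le1/(4\varepsilon)$. By (3), at the same cost they estimate $b(u)$ to within $1/(2\varepsilon)$ in Euclidean norm, for any given $|u|\le1$.

Maintain a list $u_1,\dots,u_J$, initially empty, with such estimates $\hat b_1,\dots,\hat b_J$. Put
$$\Lambda=\varepsilon^{-2}I+\sum_j\hat b_j\hat b_j^\top.$$
For each column $\lambda$ of $\Lambda^{-1/2}$, let $u=\mathrm{sign}(\lambda\cdot(s-\hat s))$ and obtain an estimate $\hat b$ of $b(u)$. If $|\lambda\cdot\hat b|\ge1$ for some column, append one such pair $(u,\hat b)$ to the list and repeat. Otherwise stop.

An appended vector has $\hat b^\top\Lambda^{-1}\hat b\ge1$, so it at least doubles $\det\Lambda$. Also $\|\hat b\|_2\le2\sqrt K/\delta$. Hence $2^J\le(1+4JK/\delta^2)^K$, and so $J\le J_0=O(K\log(2K/\delta))$. In the real run we cap the list at length $J_0$.

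When the loop stops, consider a column $\lambda$ and its pair $(u,\hat b)$. Since $\|\lambda\|_2\le\varepsilon$, every $|\varphi|\le1$ satisfies
$$|\lambda\cdot b(\varphi)|\le\pi|\lambda\cdot(s-\hat s)|+\tfrac14\le\lambda\cdot b(u)+\tfrac12\le\lambda\cdot\hat b+1\le2 .$$
Therefore
$$\|\Lambda^{-1/2}c\|_2\le2\sqrt K+\varepsilon\|c-b(\varphi)\|_2.\tag{5}$$

Let $B$ and $\hat B$ be the matrices with columns $b(u_j)$ and $\hat b_j$, and set $W=\Lambda^{-1}\hat B\,(u_1,\dots,u_J)^\top$. In operator norm, $\|\Lambda^{-1/2}\hat B\|\le1$ and $\|\hat B-B\|\le\sqrt J/(2\varepsilon)$. Moreover,
$$c-b(c\cdot W)=c-B\hat B^\top\Lambda^{-1}c=\big(\varepsilon^{-2}I+(\hat B-B)\hat B^\top\big)\Lambda^{-1}c .$$
It follows that
$$\|c\cdot W\|_\infty\le\sqrt J\,\|\Lambda^{-1/2}c\|_2,\qquad\|c-b(c\cdot W)\|_2\le\frac{1+\sqrt J}\varepsilon\|\Lambda^{-1/2}c\|_2 .$$
Together with (5) and the triangle inequality, these give (4) with $\kappa=2\sqrt K(2+\sqrt{J_0})$. ∎

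**Step 3: The tilt.** Apply (4) with $\varphi=0$ and with $c$ equal to $1/\varepsilon$ times a basis vector. This gives $\|W_a\|_*\le2\kappa$. Put $\rho_0=\min\{\rho/2,\tau\delta/44\}$, and make the legal calls
$$\hat W_a=\mathsf{Mean}(W_a,2\kappa,\rho_0/K).$$
This completes the setup, and we condition on its outcome.

The error $\Delta=\hat W-\pi W$ satisfies $\|\Delta\|_1\le\rho_0$. So the function $\Delta\cdot s$ has oscillation at most $\zeta:=\rho_0/\delta\le\tau/44$. Define measures by
$$\pi_0=\pi,\qquad\pi_{j+1}\varphi=\pi\varphi+\mathrm{Cov}_{\pi_j}(\varphi,\Delta\cdot s).$$
Their densities $f_j=d\pi_j/d\pi$ obey $f_{j+1}=1+f_j\,\big(\Delta\cdot s-\pi_j(\Delta\cdot s)\big)$. By induction, $\pi_j$ is a probability measure, $f_j$ depends only on $x_1,\dots,x_k$, and $|f_j-1|\le2\zeta$. Also
$$f_{j+1}-f_1=(f_j-1)\big(\Delta\cdot s-\pi_j(\Delta\cdot s)\big)+(\pi-\pi_j)(\Delta\cdot s),$$
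so $|f_{j+1}-f_1|\le4\zeta^2$.

The density $f_1=1+\Delta\cdot(s-\bar s)$ has the form $1+\sum_iv_i(x_i)$ with $\sum_i\delta_i\|v_i\|_\infty\le\rho_0$. Since $\tau\le\delta/\varepsilon$, we have $4\varepsilon\zeta^2\le\rho_0$. Taking $v_0=f_j-f_1$ shows that $\pi_j$ is a $\rho$-tilt of $\pi$ for every $j\ge1$.

**Step 4: Answering a query.** Let $\ell$ attain the minimum that defines $\Gamma$. Put $\eta_j=(\delta/\varepsilon)^{(j+1)/\ell}$ for $0\le j<\ell$, and $\eta_\ell=\tau/4$.

> **Mechanism 1:** $\mathsf E_j(\varphi)$, for $|\varphi|\le1$.
>
> 1. If $j=0$, return $\mathsf{Mean}(\varphi,\sqrt K/\delta,\eta_0)$.
> 2. Otherwise, compute $c$ by (3), using $\mathsf E_{j-1}$.
> 3. Return $\mathsf{Mean}\big(\varphi-c\cdot W,\ 11\kappa\sqrt K\,\eta_{j-1}/\delta,\ \eta_j\big)+c\cdot\hat W$.

We claim that all calls are legal, that $|\mathsf E_j(\varphi)-\pi\varphi|\le2\eta_j$, and that $\mathsf E_j(\varphi)$ has mean $\pi_j\varphi$. This is clear for $j=0$.

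For $j\ge1$, induction and (3) give $\|c-b(\varphi)\|_\infty\le10\eta_{j-1}/\delta$, and hence $\|c\|_\infty\le11/\delta$. Since $\eta_{j-1}/\delta\ge1/\varepsilon$, inequality (4) shows that the call in line 3 is legal.

Given $c$, the output has mean $\pi\varphi+c\cdot\Delta$ and lies within $\eta_j$ of that mean. The error bound follows from $|c\cdot\Delta|\le11\zeta\le\tau/4\le\eta_j$. Finally, $\mathbb Ec=\mathrm{Cov}_{\pi_{j-1}}(\varphi,s)$, so the unconditional mean is $\pi_j\varphi$. This proves the claim.

The protocol answers each query with $\mathsf E_\ell$. Since $|\mathsf E_\ell(\varphi)-\pi_\ell\varphi|\le\tau/2+2\zeta\le\tau$, this is a $\tau$-oracle for $\pi_\ell$.

**Step 5: Counting users.** The setup uses $\tilde O(\varepsilon^2/\delta^4+\rho_0^{-2})=\tilde O(\rho^{-2}+(\delta\tau)^{-2})$ users. A query makes at most $2(3K)^\ell$ calls to $\mathsf{Mean}$ at levels $j<\ell$, each with $\tilde O((\varepsilon/\delta)^{2/\ell}/\delta^2)$ users. These total $\tilde O(\Gamma/\delta^2)$. Since $\eta_{\ell-1}=\delta/\varepsilon$, the single call at level $\ell$ uses $\tilde O((\varepsilon\tau)^{-2})$ users. ∎

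### A.3 Proof of Proposition 3

We always have $\mathrm{KL}(P_\nu\|Q)\le N$, so we may assume $H\le N$. Put
$$\vartheta=\frac1{2000L^2},\qquad M=20\varepsilon\sqrt{wL}.$$
Choose $c_1$ small and then $C_0$ large, so that $M\tau+e^{-L}\le\sqrt\vartheta/7$ and $\log_2w\le L$.

**Step 1: Binary trials.** Draw the seed $Y_0$, and generate the remaining messages by repeated *trials*. At history $h$, trial $t$ draws a proposal $y_t\sim q(\cdot\mid\hat\pi_h,h)$. Let $g_t$ be its function (2), and let $a_t=\nu g_t$. The trial then draws a mark $\omega_t\in\{1,-1/3\}$, and appends $y_t$ to the history if $\omega_t=1$. Once the transcript is complete, further trials are dummies with $g_t=0$.

We consider two laws for the marks.

- In the *true process*, $\omega_t=1$ with probability $(1+a_t)/4$.
- In the *draft process*, $\omega_t=1$ with probability $1/4$, so $\omega_t$ has conditional mean zero.

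The likelihood ratio of a mark is $1+\omega_ta_t$. The server can sample the draft process on its own.

In the true process, a trial succeeds with overall probability $1/4$, and the appended message has law $q(\cdot\mid\nu,h)$. The true process thus generates $P_\nu$, in $4N$ trials on average.

For $-1<a\le e-1$, we have $(1+a)\log(1+a)-a\ge a^2/(2e)$. Wald's identity and the chain rule then give, in the true process,
$$\mathbb E\sum_ta_t^2=4\sum_{j\le N}\mathbb E\,\chi^2\big(q(\cdot\mid\nu,Y_{<j})\,\big\|\,q(\cdot\mid\hat\pi_{Y_{<j}},Y_{<j})\big)\le8eH.\tag{6}$$

**Step 2: Querying sums.** Let $G$ be a random real function such that each $G(x)$ is a sum of at most $w$ martingale differences bounded by $4\varepsilon$. Let $\tilde G$ be $G$ clipped to $[-M,M]$. Azuma's inequality gives $P(|G(x)|>M)\le2e^{-12L}$ for each $x$. By Fubini's theorem, $\mathbb E\,\nu|G-\tilde G|\le8we^{-12L}$. Hence
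$$P\big(|\nu G-\nu\tilde G|>e^{-L}\big)\le8e^{-10L}.\tag{7}$$
To *measure* $G$ means to query $\tilde G/M$ and multiply the answer by $M$. The result has mean $\nu\tilde G$ and lies within $M\tau$ of it. A complex function is clipped and measured through its real and imaginary parts.

**Step 3: Cutting a draft.** Consider $w$ consecutive trials, numbered $1,\dots,w$. For a dyadic interval $I\subseteq\{1,\dots,w\}$, let $\mathcal E_I=\sum_{t\in I}a_t^2$.

To estimate $\mathcal E_I$, draw $\lceil CL\rceil$ independent vectors $\sigma$ of uniform signs. Measure $\sum_{t\in I}\sigma_tg_t$ for each, and let $\hat{\mathcal E}_I$ be the mean square of the results.

The variable $\sum_{t\in I}\sigma_ta_t$ has variance and sub-Gaussian variance proxy $\mathcal E_I$. By Bernstein's inequality, its empirical mean square lies in $[0.9\,\mathcal E_I,1.1\,\mathcal E_I]$ except with probability $e^{-3L}$. By (7), except with probability $O(e^{-3L})$, every measurement is within $\sqrt\vartheta/7$ of the corresponding sum. The triangle inequality in $\ell_2$ and the bound $(u+v)^2\le1.8u^2+2.25v^2$ then give
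$$\tfrac12\mathcal E_I-\tfrac\vartheta{16}\le\hat{\mathcal E}_I\le2\mathcal E_I+\tfrac\vartheta{16}.\tag{8}$$

For the analysis, draw these estimates for all dyadic intervals and clamp each to the range (8). Clamping changes anything only with probability $O(e^{-2L})$. Given the trials, the clamped estimates are independent, and the law of $\hat{\mathcal E}_I$ depends only on $(g_t)_{t\in I}$.

*Flag* $I$ if $\hat{\mathcal E}_I\ge\vartheta$. Let $T$ be the smallest right endpoint of a flagged interval, or $w$ if no interval is flagged. The index $T$ has three properties.

*(a) Whether $T\le t$ is determined before the mark $\omega_t$ is drawn.* It depends only on the estimates for intervals that end at or before $t$.

*(b) A flagged interval has $\mathcal E_I\ge\vartheta/3$, and $\sum_{t<T}a_t^2\le V:=3\vartheta L$.* The first claim follows from (8). For the second, $\{1,\dots,T-1\}$ is a union of at most $\log_2w$ unflagged dyadic intervals, and each has $\mathcal E_I\le3\vartheta$ by (8).

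*(c) $T$ can be found with $O(L^3)$ queries.* Search the dyadic tree from the root. On entering $I$, compute $\hat{\mathcal E}_I$. If $\hat{\mathcal E}_I\le\vartheta/8$, leave $I$ at once. Otherwise search its left child and then its right child, if they exist, and then halt if $I$ is flagged.

An interval that is left at once has $\mathcal E_I\le3\vartheta/8$, so by (8) it contains no flagged interval. Intervals are completed in nondecreasing order of right endpoint. The search therefore finds $T$, and it enters only intervals that start at or before $T$.

An interval that is not left at once has $\mathcal E_I>\vartheta/32$. By (b), at most $96L+1$ such intervals are entered at each level. The search thus enters $O(L^2)$ intervals, at a cost of $O(L)$ queries each. The actual algorithm, which cannot clamp, aborts if it exceeds this bound.

**Step 4: Accepting a draft.** Let $\xi=2e^{\mathrm i\Theta}$, where $\Theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\xi=1$ and $\mathbb E\xi^j=0$ for $j\ge2$. Hence
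$$\mathbb Ee^{\xi a}=1+a\quad\text{for every }a.\tag{9}$$

> **Algorithm 2:** One attempt, starting from the current history.
>
> 1. Sample $w$ trials of the draft process and find $T$. The *kept part* is $(y_1,\omega_1,\dots,y_{T-1},\omega_{T-1},y_T)$.
> 2. Draw independent copies $\xi_t$ of $\xi$, and put $G=\sum_{t<T}\xi_t\omega_tg_t$.
> 3. Measure $G$ independently $L$ times, obtaining $Z_1,\dots,Z_L$.
> 4. Accept with probability $A=\frac12\,\mathrm{Re}\sum_{j=0}^LZ_1\cdots Z_j/j!$, clipped to $[0,1]$.
> 5. On acceptance, query $g_T/(2\varepsilon)$ to obtain $Z$. Draw a fresh mark $\omega_T$ that equals $1$ with probability $(1+2\varepsilon Z)/4$, and advance the history by these $T$ trials.

The probability in line 5 lies in $[0,1]$ because $2\varepsilon\tau\le2c_1$ is small. Its mean is $(1+a_T)/4$, so $\omega_T$ has the true law.

Attach clamped estimates to the true process by the same rule as for the draft. By (a), the density of the kept part under the true process, relative to the draft process, is
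$$R=\prod_{t<T}(1+\omega_ta_t).$$
Put $S=\nu G=\sum_{t<T}\xi_t\omega_ta_t$. By (9), $R=\mathbb E[e^S\mid\text{kept part}]$. We now show that, under the draft process,
$$\mathbb E\,\big|\,\mathbb E[A\mid\text{kept part}]-R/2\,\big|=O(e^{-L}).\tag{10}$$

By (a), $\mathrm{Re}\,S$ is a sum of martingale differences with predictable bounds $2|a_t|1\{t<T\}$. By (b), $\mathbb Ee^{u\,\mathrm{Re}S}\le e^{2u^2V}$ for all real $u$, and the same holds for $\mathrm{Im}\,S$. Since $V=3/(2000L)$, we obtain
$$P(|S|>1/4)\le4e^{-1/(288V)}\le4e^{-2L},\qquad\mathbb E|e^S|^2\le2.$$
Property (a) also lets us apply (7) to both parts of $G$. So the event
$$\mathcal G=\{|S|\le1/4,\ |\nu\tilde G-S|\le2e^{-L}\}$$
fails with probability $O(e^{-2L})$.

On $\mathcal G$, every $|Z_j|$ is at most $1/2$. The sum in line 4 is then within $\sqrt e-1<1$ of $1$, so $A$ is not clipped. Given the kept part and the $\xi_t$, the mean of $A$ is
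$$\tfrac12\mathrm{Re}\sum_{j\le L}(\nu\tilde G)^j/j!=\tfrac12\mathrm{Re}\,e^S+O(e^{-L}).$$
By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $P(\mathcal G^c)+\sqrt{2P(\mathcal G^c)}=O(e^{-L})$. This proves (10).

Define a *perfect attempt* to reject with probability $1/2$, and otherwise to advance the true process through trial $T$. By (10) and the clamping bound, the outcome of an actual attempt is within total variation $O(e^{-L})$ of that of a perfect attempt. This holds from every history.

**Step 5: Counting attempts.** Repeat attempts until the transcript is complete. With perfect attempts, the accepted pieces concatenate to the true process, so the output has law $P_\nu$.

Each accepted piece either has $w$ trials or contains a flagged interval. By (b) and (6), the expected number of accepted pieces is at most
$$1+4N/w+24eH/\vartheta.$$
The expected number of attempts is twice the expected number of accepted pieces.

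Stop after $CL^2(N/w+H)/\gamma$ attempts. By Markov's inequality, this changes the perfect run with probability at most $\gamma/2$. Replacing perfect attempts by actual ones adds $O(L^2Ne^{-L}/\gamma)\le\gamma/2$ in total variation, for $C_0$ large. Each attempt makes $O(L^3)$ queries. ∎

### A.4 Proof of Theorem 1

Let $w$ be the power of two in $[\Gamma/\delta^2,2\Gamma/\delta^2)$, and apply Proposition 3 with error $\gamma/2$. Its tolerance satisfies $\tau\le\delta/\varepsilon$ and $(\varepsilon\tau)^{-2}=\tilde O(w)$. It makes $n_q=\tilde O(N/w+H)$ queries.

Answer these queries by Proposition 2, with failure probability $\min\{\beta,\gamma/2\}$. The number of users is
$$\tilde O\big(\rho^{-2}+\varepsilon^2w/\delta^2+(N/w+H)\,w\big),$$
which is the stated bound.

Part 1 follows from Proposition 2, since only the oracle contacts users. For part 2, pass to the coupled oracle, at a cost of $\gamma/2$ in total variation. Condition on its setup, which fixes a $\rho$-tilt $\nu$. By Proposition 3, the output law is then within $\gamma/2$ of $P_\nu$. Averaging over the setup completes the proof. ∎

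## B Proofs for Sections 3.2 and 3.3

### B.1 Proof of Theorem 2

**Upper bound:** Take an $N$-user protocol that has error $\gamma$ on all $\rho$-tilts. Apply Theorem 1 and Proposition 1 with $\min\{\rho,\delta/2\}$ in place of $\rho$. The compiled protocol has error at most $2\gamma$. Since $\delta^{-2}\le n_0$, its size is given by (1).

**Lower bound:** Take a protocol with $n=n_{\rm BCDP}(\gamma)$ users. Fix $\pi\in\mathcal M$, and let $\nu$ be a $\rho$-tilt of $\pi$ with $\rho=\gamma/\sqrt{2n}$.

Consider an $\varepsilon$-LDP channel $q$ that is $\boldsymbol\delta$-BCDP under $\pi$. Let $1+g(x)$ be the density of $q(\cdot\mid x)$ with respect to $q(\cdot\mid\pi)$. For almost every message, $|g|\le2\varepsilon$ and $\pi g=0$. Applying Definition 1 to the sets $\{z\}$ and $\mathcal X_i$ gives $|\pi(g\mid x_i=z)|\le e^{\delta_i}-1\le2\delta_i$. Therefore
$$|\nu g|=\Big|\pi(gv_0)+\sum_{i\le k}\pi(gv_i)\Big|\le2\rho,$$
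and so $\mathrm{KL}(q(\cdot\mid\nu)\|q(\cdot\mid\pi))\le4\rho^2$.

Truncate the protocol so that it halts and fails just before using any channel that is not $\boldsymbol\delta$-BCDP under $\pi$. Under $\pi$, the truncated protocol is correct with probability at least $1-\gamma-\beta$. By the chain rule and Pinsker's inequality, its transcript laws under $\nu$ and $\pi$ are within total variation $\rho\sqrt{2n}=\gamma$.

Under $\nu$, the truncated protocol thus gives an answer correct for $\pi$ with probability at least $1-3\gamma$, and so does the original protocol. Hence
$$n_{\rm rob}(3\gamma)\le n+2n/\gamma^2\le3n/\gamma^2.\qquad∎$$

### B.2 Proof of Theorem 3

A random sign with mean $\pm\lambda$ has divergence at most $\lambda^2$ from a fair sign. This gives the entropy bound.

**Upper bound:** A $(\delta/2)$-tilt changes only the probability of $x_1=1$, which stays at least $1/4$. Each of the other $m$ coordinates then has a mean of absolute value at least $\lambda/4$, whose sign is the corresponding entry of $\sigma$. Use randomized response with $O(\log m/(\varepsilon\lambda)^2)$ users per coordinate. By Hoeffding's inequality and a union bound, all signs are recovered with probability $0.99$.

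**Lower bound:** Write $\pi_\sigma=(\pi^0+\pi^1_\sigma)/2$, where the two components are the laws given $x_1=0$ and $x_1=1$. The law $\pi^0$ does not depend on $\sigma$.

If a channel $q$ is $\boldsymbol\delta$-BCDP under $\pi_\sigma$, then the density of $q(\cdot\mid\pi_\sigma)$ with respect to $q(\cdot\mid\pi^0)$ is within $(e^\delta-1)/2\le\delta$ of $1$. The divergence between these laws is then at most $\delta^2$. For an arbitrary $\varepsilon$-LDP channel, it is at most $1$. The chain rule gives
$$\mathrm{KL}(P_{\pi_\sigma}\|P_{\pi^0})\le n(\delta^2+\beta)\le2n\delta^2 .$$
For uniform $\sigma$, the mutual information between $\sigma$ and the transcript is therefore at most $2n\delta^2$. By Fano's inequality, success probability $1/2$ requires it to be at least $(m/2-1)\log2\ge m/6$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 1

Duchi, Jordan and Wainwright (2018) give an unbiased $\varepsilon$-LDP randomizer for the unit ball of $\mathbb R^m$ whose output has second moment $O(m/\varepsilon^2)$. Apply it to one gradient per user, on any population $\nu$.

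In case 1, averaged projected stochastic gradient descent has expected excess risk $O(\sqrt{m/(N\varepsilon^2)})$. In case 2, a random iterate of stochastic gradient descent satisfies $\mathbb E\|\nabla F_\nu(\hat\theta)\|_2^2=O(\sqrt{m/(N\varepsilon^2)})$ (Ghadimi and Lan, 2013). By Markov's inequality, error $\alpha/2$ for $\nu$ is attained with probability $0.95$ when $N=O(m/(\varepsilon^2\alpha^2))$ and $N=O(m/(\varepsilon^2\alpha^4))$, respectively.

Now let $\nu$ be a $\rho$-tilt of $\pi$ with $\rho=\alpha\delta/4$, so that $|d\nu/d\pi-1|\le\alpha/4$. In case 1, $|f(\theta,x)-f(\theta',x)|\le2$, so risk differences under $\nu$ and $\pi$ agree to within $\alpha/2$. In case 2, $\|\nabla F_\nu-\nabla F_\pi\|_2\le\alpha/4$. In both cases the output has error at most $\alpha$ for $\pi$. Apply Theorem 1 and (1) with $\gamma=0.05$. ∎

### C.2 Proof of Corollary 2

The density of a tilt depends only on the covariates. A tilt therefore preserves the law of the label given the covariates, and with it the Bayes predictor.

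The excess risk of a predictor is thus the integral of the same nonnegative function of the covariates under $\nu$ and under $\pi$. For a $(\delta/2)$-tilt we have $d\pi/d\nu\le2$, so the excess risk under $\pi$ is at most twice that under $\nu$. Apply Theorem 1 and (1) with $\rho=\delta/2$ and $\gamma=0.05$. ∎
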